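# The Price of Truthful Preference Aggregation without Payments under Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Liu, Kong, Zhang and Ozdaglar (2024) aggregate heterogeneous human feedback by pooling the labelers' distributions over answers, and they obtain truthful reports by charging the labelers. We determine how much welfare is lost when no charges are possible. There are $N\ge2$ labelers and $K\ge2$ answers, a labeler with opinion $p$ has loss $\mathrm{KL}(p\|q)$ for the output $q$, and reporting truthfully must be an exactly dominant strategy in expectation. We prove that the optimal worst-case excess average loss is $\Theta(\min\{N,\ln K\})$. When $\ln K/N\to\infty$, it is $(1-o(1))(N-1-\ln N)$. The bound $N-1-\ln N$ is attained, for every $K$, by an explicit discounted version of the pointwise maximum of the opinions. The lower bound covers all truthful rules, including those that randomize or abstain, with no assumption of anonymity, unanimity or continuity. In particular, once $N\ge\ln K$, no payment-free truthful rule improves by more than a constant factor on the worst-case guarantee of ignoring the feedback. By comparison, charges of less than one nat per labeler remove the excess loss entirely.

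## 1 Introduction

A language model that serves many people has to combine preferences that disagree. Labelers who know how their feedback will be combined can exaggerate it to pull the model toward themselves. Park et al. (2024) formalize this problem for reinforcement learning from human feedback (RLHF). Each labeler reports a *probabilistic opinion*, that is, a distribution over answers, and evaluates the pooled distribution by its divergence from her opinion. Park et al. show that Vickrey–Clarke–Groves (VCG) charges make the welfare-maximizing pool truthful. They also note that most RLHF pipelines impose no such charges, and suggest that a regulator or a company could introduce them.

Whether that is worth doing depends on two questions. The first (**Q1**) is **what can be achieved without payments**. The usual substitute, following a random labeler, has infinite expected logarithmic loss as soon as two opinions have different supports. The second (**Q2**) is **what only payments can achieve**. This requires a lower bound against every randomized truthful rule, and such rules may use the numerical reports in arbitrary ways.

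We answer both questions for the loss $\mathrm{KL}(p\|q)$. This is the order-one member of the family of divergences in Park et al., and it is the loss minimized by cross-entropy training. The *regret* of a rule is its average loss minus the least possible average loss.

For (**Q1**), we give the **discounted max pool**
$$
q_a=e^{1-\Lambda}\max_i p_{ia},\qquad \Lambda=\sum_a\max_i p_{ia}.
$$
The unused probability goes to abstention, which can be replaced by one coin flip. The rule is truthful, and its regret is at most $N-1-\ln N$ for every number of answers (Theorem 1). For two labelers this is about $0.31$ nats for an entire response, however long the response is.

For (**Q2**), our main result is that **this constant cannot be improved**. When $\ln K/N\to\infty$, every truthful payment-free rule has worst-case regret at least $(1-o(1))(N-1-\ln N)$ (Theorem 2). The bound is uniform enough to determine the order of the optimal regret for all $N$ and $K$ (Theorem 3).

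| Truthful rule | Charge per labeler | Worst-case regret |
|---|---|---|
| Linear pool with VCG charges (Park et al.) | less than 1 | $0$ |
| Random dictator | none | $\infty$ |
| Uniform distribution | none | $\ln K$ |
| Discounted max pool | none | at most $N-1-\ln N$ |
| Best possible, all $N,K\ge2$ | none | $\Theta(\min\{N,\ln K\})$ |
| Best possible, $\ln K/N\to\infty$ | none | $(1-o(1))(N-1-\ln N)$ |

The least possible average loss never exceeds $\ln N$. On large answer sets, removing payments therefore raises the worst-case loss from logarithmic to linear in the number of labelers.

### 1.1 Related Works

**Strategic Feedback in RLHF.** Besides Park et al. (2024), mechanisms with payments for combining language models or reward models are studied by Dütting et al. (2024), Soumalias et al. (2024) and Sun et al. (2024). Chan et al. (2026) sample from power-mean pools of language models, including at the level of whole sequences, by sequential Monte Carlo.

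**Mechanism Design without Money.** Gibbard (1977) characterizes strategyproof lotteries that use ordinal reports. Hylland (1980) treats cardinal reports under unanimity. In these works utilities are linear in the output probabilities, and ours are logarithmic. Truthful aggregation of distributions has been studied for the $\ell_1$ loss (Freeman et al., 2021) and for Leontief utilities (Brandt et al., 2024).

Our rule combines three known ideas. Coordinatewise order statistics are truthful for separable single-peaked preferences (Moulin, 1980; Border and Jordan, 1983). Discarding resources can replace payments (Hartline and Roughgarden, 2008; Cole et al., 2013). The normalized pointwise maximum is the minimax code of Shtarkov (1987), and $\Lambda$ is his normalizing sum.

Our lower bound uses the convex-analytic description of truthfulness (Rochet, 1987). It also compares mixed derivatives across agents, as Laffont and Maskin (1980) and Barberà et al. (1998) do for smooth mechanisms. We use distributional derivatives, so no smoothness is assumed.

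**Comparison with Recent Works.** Kleine Buening et al. (2025) study payment-free RLHF with linear rewards. They prove a multiplicative welfare loss for strategyproof algorithms and give an approximately strategyproof median estimator. Wojtowicz et al. (2026) relate RLHF to strategyproof voting by issues. The preprint arXiv:2612.10364 shows that a truthful median scheme can have large alignment loss and studies other non-monetary mechanisms. We are not aware of an earlier determination of the optimal regret of truthful pooling under logarithmic loss, even up to constants.

**Notation.** We write $[K]=\{1,\dots,K\}$ and $\Delta_K$ for the probability simplex. Logarithms are natural, and $0\cdot(-\infty)=0$. Inequalities between vectors hold in every coordinate. The sets $\mathbb R_+$ and $\mathbb R_{++}$ are the nonnegative and positive reals, $\mathbf 1$ is the all-ones vector, and $e_j$ is a standard basis vector.

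## 2 Preliminaries

**Opinions and Rules.** There are $N\ge2$ labelers and $K\ge2$ answers. A *profile* $P=(p_1,\dots,p_N)\in\Delta_K^N$ lists their opinions. A *rule* maps each profile, measurably, to a random v ector $q\in\mathbb R_+^K$ with $\sum_aq_a\le1$. Any missing mass is the probability of abstaining. Labeler $i$ has loss
$$
\mathbb E\,\mathrm{KL}(p_i\|q)=\mathbb E\sum_a p_{ia}\ln\frac{p_{ia}}{q_a},
$$
where the expectation is over the rule's choice of $q$. There are no payments.

All losses depend on the rule only through its *score* $s_a(P)=\mathbb E\ln q_a\in[-\infty,0]$. By Jensen's inequality,
$$
\sum_a e^{s_a(P)}\le1. \tag{1}
$$
Conversely, every measurable $s$ satisfying (1) is the score of the deterministic rule $q=e^s$.

**Definition 1 (Truthfulness).** A rule is *truthful* if $\langle p_i,s(P)\rangle\ge\langle p_i,s(p_i',P_{-i})\rangle$ for all $P$, $i$ and $p_i'\in\Delta_K$.

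**Regret.** The average loss is minimized by the linear pool $\bar p=\frac1N\sum_ip_i$. The excess over this minimum is
$$
\mathrm{Reg}(P)=\sum_a\bar p_a\bigl(\ln\bar p_a-s_a(P)\bigr). \tag{2}
$$
We write $\mathrm{Reg}^\star(N,K)$ for the infimum of $\sup_P\mathrm{Reg}(P)$ over truthful rules.

**The Benchmark with Payments.** Let $\bar p_{-i}$ be the average of the other opinions. For our loss, the VCG charge to labeler $i$ is
$$
(N-1)\,\mathrm{KL}(\bar p_{-i}\|\bar p)\le(N-1)\ln\frac N{N-1}<1 .
$$
With these charges the linear pool is truthful and has zero regret. As in Park et al., charges are transfers and do not count as lost welfare.

## 3 Truthful Preference Aggregation without Payments

### 3.1 Algorithm

Put $\lambda_a=\max_ip_{ia}$ and $\Lambda=\sum_a\lambda_a\in[1,N]$. The *discounted max pool* is
$$
q^\star=e^{1-\Lambda}\lambda . \tag{3}
$$
Its total mass is $\Lambda e^{1-\Lambda}\le1$. Conditionally on not abstaining, it is the pool of order $\alpha=\infty$ of Park et al.

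When the opinions are language models, $\Lambda$ is a sum over exponentially many responses. The following sampler avoids computing it.

> **Algorithm 1: Sampling from the Discounted Max Pool**
>
> 1. For each $i=2,\dots,N$, draw an independent $\mathrm{Poisson}(1)$ number of answers from $p_i$.
> 2. Keep each answer $a$ drawn from $p_i$ independently with probability $\bigl(1-\max_{k<i}p_{ka}/p_{ia}\bigr)_+$.
> 3. If no draw is kept, output a fresh draw from $p_1$. If exactly one is kept, output it. Otherwise abstain.

### 3.2 Results and Analyses

The proof of the following theorem is in Appendix B.

**Theorem 1 (Guarantees of the Discounted Max Pool).** *For all $N,K\ge2$, the rule (3) has the following properties.*

*(a) It is truthful. A labeler also cannot gain by submitting several reports.*

*(b) Every labeler's loss is at most $\Lambda-1$, and $\mathrm{Reg}(P)\le N-1-\ln N$.*

*(c) There is a rule with the same score that never abstains and uses one fair coin.*

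*(d) Algorithm 1 outputs $a$ with probability exactly $q_a^\star$. In expectation it uses at most $N$ draws and $N(N+1)/2$ evaluations of probabilities $p_{ia}$.*

**Remark 1 (The Discount as a Common Charge).** Raising $\lambda_a$ by a small amount lowers the logarithm of the discount by the same amount. Each labeler therefore faces a unit price for additional mass, and she wants to buy until $\lambda_a$ reaches $p_{ia}$. Unlike a monetary charge, this price is borne by everyone. When all supports are disjoint, $\Lambda=N$ and each labeler loses $N-1$ nats.

## 4 Lower Bounds for All Truthful Rules

### 4.1 Results and Analyses

The proofs for this section are in Appendix C.

**Theorem 2 (Sharp Lower Bound).** *For every $\gamma>0$ there is $C_\gamma<\infty$ such that, whenever $N\ge2$ and $\ln K\ge C_\gamma N$,*
$$
\mathrm{Reg}^\star(N,K)\ge(1-\gamma)(N-1-\ln N).
$$
*In particular, $\lim_{K\to\infty}\mathrm{Reg}^\star(N,K)=N-1-\ln N$ for every $N\ge2$.*

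**Theorem 3 (Optimal Order in All Regimes).** *There is an absolute constant $c>0$ such that, for all $N,K\ge2$,*
$$
c\min\{N,\ln K\}\le\mathrm{Reg}^\star(N,K)\le\min\{N-1-\ln N,\ \ln K\}.
$$
*The upper bound is achieved by rules that never abstain.*

**Remark 2 (Language Models).** Suppose that opinions are arbitrary distributions on responses of $H$ tokens from a vocabulary of size $V\ge2$. Then $K=V^H$, and the optimal regret per token is $\Theta(\min\{N/H,\ln V\})$. It tends to zero if and only if $N=o(H)$. The lower bound covers token-by-token rules as well as rules that see the whole distributions.

The same theorems apply to dividing a unit budget among $K$ public projects. Give agent $i$ the Cobb–Douglas utility $\prod_aq_a^{p_{ia}}$, and let the Nash welfare be the geometric mean of the utilities.

**Corollary 1 (Public Goods).** *Consider deterministic strategyproof mechanisms without payments that may leave part of the budget unspent. For $N\ge2$ agents with these utilities, the largest fraction of the optimal Nash welfare that can be guaranteed for every number of projects is exactly $Ne^{1-N}$.*

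For private divisible goods, Cole et al. (2013) guarantee a fraction $1/e$ independently of $N$. The corollary shows that public goods admit no such guarantee.

### 4.2 Overview of the Proof

Start with all labelers sharing one opinion, and move them one at a time to disjoint supports. We show that each move lowers the score of the original opinion by about one nat. In the end everyone loses about $N-1$, whereas the linear pool loses $\ln N$.

To obtain the one nat, we use random opinions whose probabilities span $\Theta(\ln K)$ orders of magnitude. We then measure each labeler's influence on the score of a single answer, averaged over these scales.

Small regret forces the influences to sum to one. Truthfulness makes them nonnegative and makes their cross derivatives symmetric. Together these facts imply that a labeler has no influence on an answer if someone else values it more relative to every other answer. This holds for a large group of identical labelers too.

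What remains is described by one function with values in $[0,1]$. For every such function, the envelope formula gives a cost of at least one nat.

---

# Supplementary Materials

## A Limitations

The results concern the loss $\mathrm{KL}(p\|q)$, exact dominant-strategy truthfulness, and the worst case over all opinions. They do not cover other divergences, approximate or Bayesian truthfulness, or restricted classes of opinions. The constants $C_\gamma$ and $c$ come from a compactness argument and are not explicit. The discounted max pool is not collusion-proof, and it abstains with high probability when $\Lambda$ is large.

## B Deferred Proofs in Section 3

*Proof of Theorem 1.* (a) Under (3), a labeler with opinion $p$ maximizes
$$
\langle p,\ln q^\star\rangle=1+\sum_a(p_a\ln\lambda_a-\lambda_a).
$$
Let $\mu_a$ be the largest report of the others at $a$. Whatever reports she submits, $\lambda_a\ge\mu_a$. On $[\mu_a,\infty)$, the function $x\mapsto p_a\ln x-x$ is maximized at $\max\{\mu_a,p_a\}$. One truthful report attains this value for all $a$ at once.

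(b) Since $\lambda\ge p_i$, we have $\mathrm{KL}(p_i\|q^\star)\le\Lambda-1$. Put $r_a=\lambda_a/\bar p_a\in[1,N]$ on the support of $\bar p$. Then
$$
\mathrm{Reg}(P)=\sum_a\bar p_a(r_a-1-\ln r_a)\le N-1-\ln N .
$$

(c) If $\Lambda=1$, output $\lambda$. Otherwise let $a_0$ be the first answer with $\lambda_{a_0}>0$, and put $m=\lambda_{a_0}/\Lambda\in(0,1)$. According to a fair coin, multiply $\lambda_{a_0}$ by $e^t$ or by $e^{-t}$, and normalize. The score at every $a$ is
$$
\ln\lambda_a-\ln\Lambda-\tfrac12\ln\bigl(1+2m(1-m)(\cosh t-1)\bigr).
$$
Since $\Lambda-1-\ln\Lambda\ge0$, a unique $t\ge0$ makes this equal to $\ln\lambda_a+1-\Lambda$.

(d) The kept draws form a Poisson process with intensity
$$
\sum_{i\ge2}\bigl(p_{ia}-\max_{k<i}p_{ka}\bigr)_+=\lambda_a-p_{1a},
$$
whose total mass is $\Lambda-1$. So $a$ is output with probability $e^{1-\Lambda}p_{1a}+e^{1-\Lambda}(\lambda_a-p_{1a})=q_a^\star$. A draw from $p_i$ needs $i$ evaluations, which gives the stated costs. ∎

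## C Deferred Proofs in Section 4

### C.1 Consequences of Truthfulness

It is convenient to allow unnormalized reports. A *truthful map* on $d$ columns is a bounded measurable function $\sigma$ from nonnegative matrices $y$, with one row $y_i\in\mathbb R_+^d$ per player, to $\mathbb R^d$, such that
$$
\langle y_i,\sigma(y)\rangle\ge\langle y_i,\sigma(y_i',y_{-i})\rangle\qquad\text{for all }y,\ i,\ y_i' .
$$

**Lemma 1.** *Let $\sigma$ be a truthful map.*

*(a) The following operations preserve truthfulness: averaging maps, adding a constant vector, fixing some rows, merging players who share a row into one player, and forming $y\mapsto A\sigma(yA)$ for a fixed nonnegative matrix $A$.*

*(b) The coordinate $\sigma_a$ is nondecreasing in $y_{ia}$. On positive matrices, $\partial\sigma_a/\partial y_{ib}=\partial\sigma_b/\partial y_{ia}$ as distributions.*

*(c) Let $d=2$, restrict to rows $(1-\theta_i,\theta_i)$, and put $\delta=\sigma_2-\sigma_1$. Then $\delta$ is nondecreasing in each $\theta_i$. With the other rows fixed,*
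$$
\sigma_1\big|_{\theta_i=0}-\sigma_1\big|_{\theta_i=1}\ge\int_{(0,1)}\theta_i\,d\delta(\theta_i)\ge0. \tag{4}
$$
*Moreover, the increment of $\delta$ between $\theta_i=u$ and $\theta_i=u'>u$ is the same for all values of the other $\theta_k$ in $[0,u)$.*

*Proof.* (a) For a merged player, change the members' reports from $y_i$ to $y_i'$ one at a time. No step increases $\langle y_i,\sigma\rangle$. For the last operation, use $\langle y_i,A\sigma\rangle=\langle y_iA,\sigma\rangle$. The other cases are immediate.

(b) The function $U_i(y)=\langle y_i,\sigma(y)\rangle$ is a supremum of linear functions of $y_i$, and $\sigma(y)$ is a subgradient. This gives monotonicity. It also gives $\sigma=\nabla_{y_i}U_i$ as distributions, and mixed distributional derivatives commute.

(c) The function $\sigma_1+\theta_i\delta$ is convex and Lipschitz in $\theta_i\in[0,1]$, with subgradient $\delta$. So the left side of (4) equals $\delta(1)-\int_0^1\delta$, which implies (4).

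For the last claim, it suffices to vary one other player at a time. Let her parameter be $x\in[0,x_1]$, let $\theta_i=z\in[u,1]$, and assume $x_1<u$. Write
$$
\square f=f(x,z)-f(0,z)-f(x,u)+f(0,u).
$$
Apply the envelope formula to $\sigma_1+z\delta$ and to $\sigma_1+x\delta$, and subtract:
$$
\square\bigl[(z-x)\delta\bigr]=\int_u^z[\delta(x,t)-\delta(0,t)]\,dt-\int_0^x[\delta(t,z)-\delta(t,u)]\,dt .
$$
This identity is linear in $\delta$, and it holds for every function of $x$ alone or of $z$ alone. It therefore holds for $D=\square\delta$, for which it reads
$$
(z-x)D(x,z)=\int_u^zD(x,t)\,dt-\int_0^xD(t,z)\,dt .
$$
The finite norm $\|D\|=\sup e^{-b(x+z)}|D(x,z)|$ thus satisfies $(u-x_1)\|D\|\le2\|D\|/b$. Taking $b$ large gives $D=0$. ∎

### C.2 The Influence of an Extreme Labeler

This subsection contains the core of the argument. For $T>0$, define the probability density
$$
\kappa_T(t)=\frac1T\Bigl(1-\frac{|t+2T|}T\Bigr)_+ .
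$$
It is supported on $[-3T,-T]$, and $|\kappa_T'|\le T^{-2}$.

Consider three players $L,M,R$, and a sequence of truthful maps $\sigma=(\sigma_0,\sigma_1,\sigma_2)$ with parameters $T\to\infty$. Write the rows as $(v_i,p_i)\in\mathbb R_+\times\mathbb R_+^2$ and the first coordinate of the map as $\sigma_0(v;P)$. In the application, column $0$ is a single answer and columns $1,2$ are large sets of answers. For $\theta\in[0,1]^3$, let $P_\theta$ have rows $(1-\theta_i,\theta_i)$. We assume the following.

- **(H1)** $\sigma_0$ is unchanged by multiplying any row by a positive number, by exchanging $L$ and $R$, and by exchanging columns $1$ and $2$.
- **(H2)** $-C_0T\le\sigma_0\le0$, where $C_0$ is constant along the sequence.
- **(H3)** For each fixed $\theta\in(0,1)^3$, $\ \int\kappa_T(t)\,\bigl|\sigma_0(e^t(\mathbf 1-\theta);P_\theta)-t\bigr|\,dt=o(T)$.
- **(H4)** There is $B=o(T)$ such that $\sigma_0\ge-B$ whenever $v_L=v_M=0$, $v_R>0$ and $p_R=0$.

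Define
$$
Z(v;P)=\int\kappa_T(t)\bigl[\sigma_0(e^tv;P)-t\bigr]dt,\qquad
\delta(\theta)=Z(\theta;P_\theta)-Z(\mathbf 1-\theta;P_\theta). \tag{5}
$$

**Proposition 1.** *Under (H1)–(H4), there are a subsequence and a continuous function $h$ on $(0,1)$ such that*
$$
\theta_R\,\frac{\partial\delta}{\partial\theta_R}\longrightarrow h(\theta_R)
$$
*as distributions on $\{0<\theta_L<\theta_M<\theta_R<1\}$, and $h(u)+h(1-u)\ge2$ for all $u$.*

*Proof.* On positive matrices, (H1) makes $\sigma_0$ and $Z$ functions of the three points $x_i=p_i/v_i\in\mathbb R_{++}^2$. Write $\nabla_i$ for the gradient in $x_i$. The *influence* of player $i$ is
$$
\psi_i=v_i\,\frac{\partial Z}{\partial v_i}=-\langle x_i,\nabla_iZ\rangle .
$$

**Step 1: The influences are bounded, and their sum tends to one.** By Lemma 1(b), $Z$ is nondecreasing in each $v_i$. Moreover,
$$
\tau(v;P):=\frac d{dr}Z(e^rv;P)\Big|_{r=0}=-\int\kappa_T'(t)\,\sigma_0(e^tv;P)\,dt, \tag{6}
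$$
and $\tau\le2C_0$ by (H2). Hence, for every $P$, the function $Z$ is $2C_0$-Lipschitz in $(\ln v_i)_i$ for the maximum norm. Almost everywhere, $\psi_i\ge0$ and $\sum_i\psi_i=\tau$.

Fix positive $v$ and $P$. After scaling the rows, we may assume $P=P_\theta$. Choose $b$ with $e^{-b}(\mathbf 1-\theta)\le v\le e^b(\mathbf 1-\theta)$, and put $f(t)=\sigma_0(e^t(\mathbf 1-\theta);P_\theta)-t$.

For any $\eta\in(0,1)$, we have $\kappa_T\ge\eta/T$ on its support except within $\eta T$ of the endpoints. So (H2) and (H3) give
$$
\int_{-3T-b}^{-T+b}|f|\le\frac T\eta\,o(T)+O(\eta T^2+bT).
$$
Since $\eta$ is arbitrary, this integral is $o(T^2)$. By monotonicity,
$$
|\sigma_0(e^tv;P)-t|\le|f(t-b)|+|f(t+b)|+b .
$$
As $-\int\kappa_T'(t)\,t\,dt=1$, equation (6) shows that $\tau\to1$ pointwise.

Pass to a subsequence along which each $\psi_i$ converges weak-$*$ in $L^\infty$ to a function $\bar\psi_i$. Then $\bar\psi_i\ge0$ and $\sum_i\bar\psi_i=1$. Statements about limit functions below hold almost everywhere.

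**Step 2: The limits depend only on the directions of the differences.** For $i\ne k$, Lemma 1(b) gives
$$
\nabla_k\Bigl(v_i\frac{\partial\sigma_0}{\partial v_i}\Bigr)
=v_iv_k\,\frac{\partial}{\partial v_i}\nabla_{p_k}\sigma_0
=v_iv_k\,\frac{\partial^2(\sigma_1,\sigma_2)}{\partial v_i\,\partial v_k},
$$
which is symmetric in $i$ and $k$. This symmetry is preserved by a common dilation of the three points. Up to a constant, $Z$ is an average of such dilations of $\sigma_0$. Therefore
$$
\nabla_k\psi_i=\nabla_i\psi_k. \tag{7}
$$
The operators $\langle x_i,\nabla_i\rangle$ commute, so $\langle x_k,\nabla_k\psi_i\rangle=\langle x_i,\nabla_i\psi_k\rangle$. With (7), this yields
$$
\langle x_k-x_i,\nabla_k\psi_i\rangle=0. \tag{8}
$$
Both identities pass to the limit. By (7),
$$
\sum_k\nabla_k\bar\psi_i=\nabla_i\sum_k\bar\psi_k=0 .
$$
The common translations that keep three given points positive form a convex set. It follows that
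$$
\bar\psi_i=\Psi_i\bigl((x_k-x_i)_{k\ne i}\bigr)
$$
for a function $\Psi_i$ on $\mathbb R^2\times\mathbb R^2$. By (8), $\Psi_i$ is unchanged when either argument alone is multiplied by a positive number.

**Step 3: If $x_R<x_L$ and $x_R<x_M$, then $\bar\psi_R=1$.** Let $\varphi(x_L,x_M)$ and $\chi(x_R)$ be smooth probability densities, compactly supported in the open positive orthants. Before passing to the limit, define for $r>0$
$$
J(r)=\int(\psi_L+\psi_M)(x_L,x_M,rx_R)\,\varphi\,\chi\,dx .
$$
This is a smooth function of $r$. By (7) and integration by parts,
$$
J'(r)=-\int\psi_R(x_L,x_M,rx_R)\,\langle x_R,\nabla_L\varphi+\nabla_M\varphi\rangle\,\chi\,dx .
$$
Thus $|J'|\le C_1$, where $C_1$ depends only on $C_0$, $\varphi$ and $\chi$.

Now fix one member of the sequence and let $r\to0$. Represent the point $(x_L,x_M,rx_R)$ by $v=\mathbf 1$ and $P=(x_L,x_M,rx_R)$. Uniformly for $t\in[-3T,-T]$ and on the supports of the test functions,
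$$
0\ge\sigma_0(e^t\mathbf 1;P)\ge\sigma_0(e^te_R;P)\ge-B-O(r).
$$
The second inequality is monotonicity. The third compares the true row $(e^t,rx_R)$ of player $R$ with the report $(e^t,0)$, and uses (H4) and the boundedness of $\sigma$. The constant in $O(r)$ may depend on the fixed member of the sequence.

By (6), $\limsup_{r\to0}J(r)\le2B/T$. Consequently $J(r)\le C_1r+2B/T$ for all $r$. Passing to the limit along the subsequence gives
$$
\int(1-\Psi_R)(x_L-rx_R,\ x_M-rx_R)\,\varphi\,\chi\,dx\le C_1r .
$$
Let $r\to0$ and use continuity of translations in $L^1$. We obtain $\int(1-\Psi_R)\varphi=0$. So $\Psi_R=1$ on $\mathbb R_{++}^2\times\mathbb R_{++}^2$, as claimed. By (H1), the same holds with $L$ and $R$ exchanged.

**Step 4: Reduction to a function of one variable.** Step 3 shows that $\Psi_M(w_L,w_R)=0$ when $w_L<0$ and $w_L<w_R$. Dilating $w_L$ removes the second condition. Hence $\bar\psi_M=0$ on the open set $\Omega=\{x_M>x_L\}$.

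By (7), $\nabla_M\bar\psi_R=\nabla_R\bar\psi_M=0$ on $\Omega$. The sections of $\Omega$ in $x_M$ are convex. Therefore, on $\Omega$,
$$
\bar\psi_R=G(x_R-x_L),\qquad\bar\psi_L=1-G(x_R-x_L), \tag{9}
$$
where $G:\mathbb R^2\to[0,1]$ is constant on rays. By Step 3, $G=0$ on the positive quadrant and $G=1$ on the negative quadrant.

The two symmetries in (H1) give $G(-w)=1-G(w)$ and $G(w_1,w_2)=G(w_2,w_1)$. Thus $g(\rho):=G(-\rho,1)$, for $\rho>0$, satisfies
$$
0\le g\le1,\qquad g(1/\rho)=1-g(\rho). \tag{10}
$$

**Step 5: The limit of $\delta$.** The variables $(v,\theta)$ are smooth coordinates for $(x_L,x_M,x_R)$. By Step 1, the functions $Z(v;P_\theta)-Z(\mathbf 1;P_\theta)$ are uniformly locally bounded. Along a further subsequence they have a local weak-$*$ limit $\bar Z(v;\theta)$. For almost every $\theta$, this limit has a version that is Lipschitz in $(\ln v_i)_i$, with partial derivatives $\bar\psi_i$.

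The common Lipschitz bound lets us approximate evaluation at $v=\theta$ or at $v=\mathbf 1-\theta$ uniformly by local averages in $v$. Hence $\delta$ converges, as a distribution, to
$$
\bar\delta(\theta)=\bar Z(\theta;\theta)-\bar Z(\mathbf 1-\theta;\theta).
$$

Let $\theta_L<\theta_M<\theta_R$. For $i\in\{L,R\}$, let $V_i$ be the convex set of $v$ for which $x_i$ is smaller than both other points. By Step 3, $\bar Z=\ln v_i+\ell_i(\theta)$ on $V_i$ for some $\ell_i(\theta)$. The point $\mathbf 1-\theta$ lies in the closure of $V_L$, and $\theta$ lies in the closure of $V_R$. Therefore
$$
\bar\delta=\ln\theta_R-\ln(1-\theta_L)+\ell_R-\ell_L .
$$
Join $V_L$ to $V_R$ by fixing $v_L=1$, keeping $v_M$ small enough to stay in $\Omega$, and increasing $v_R=r$. By (9),
$$
\ell_R-\ell_L=\int_0^\infty\bigl[G(p_R-rp_L)-1_{\{r>1\}}\bigr]\frac{dr}r .
$$
The integrand vanishes unless $\frac{1-\theta_R}{1-\theta_L}<r<\frac{\theta_R}{\theta_L}$. On that interval, substitute
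$$
r=\frac{1-\theta_R+\rho\theta_R}{1-\theta_L+\rho\theta_L},\qquad\rho\in(0,\infty).
$$
Then $p_R-rp_L$ is a positive multiple of $(-\rho,1)$, and $r>1$ exactly when $\rho>1$. Also,
$$
\frac{d\ln r}{d\rho}=\frac{\theta_R}{1-\theta_R+\rho\theta_R}-\frac{\theta_L}{1-\theta_L+\rho\theta_L}
=\int_{\theta_L}^{\theta_R}\frac{du}{(1-u+\rho u)^2}.
$$
By Fubini's theorem, $\theta_R\,\partial\bar\delta/\partial\theta_R=h(\theta_R)$, where
$$
\begin{aligned}
h(u)&=1+u\int_0^\infty\frac{g(\rho)-1_{\{\rho>1\}}}{(1-u+\rho u)^2}\,d\rho\\
&=1+u\int_0^1g(\rho)\Bigl[\frac1{(1-u+\rho u)^2}-\frac1{(u+\rho(1-u))^2}\Bigr]d\rho .
\end{aligned}
$$
The second line uses (10). For $\rho<1$ the bracket has the sign of $2u-1$, because
$$
\bigl(u+\rho(1-u)\bigr)-(1-u+\rho u)=(2u-1)(1-\rho).
$$
The bracket is negated when $u$ is replaced by $1-u$. Hence $h(u)+h(1-u)-2$ equals $2u-1$ times the last integral, and is nonnegative. ∎

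### C.3 Proof of Theorem 2

We have $N-1-\ln N\ge0.15N$ for $N\ge2$. It therefore suffices to prove the following statement. Fix $\gamma\in(0,1/4)$. Consider any sequence of truthful rules with $\ln K/N\to\infty$ and worst-case regrets $\mathcal R\le N$. Then
$$
\mathcal R\ge N-1-\ln N-4\gamma N-o(1)N. \tag{11}
$$
Indeed, if Theorem 2 failed, its counterexamples would form a sequence that violates (11) for a small enough $\gamma$.

Put $T=\frac14\ln K$. Then $T\to\infty$ and $N=o(T)$. Implied constants below may depend on $\gamma$.

We will repeatedly use one consequence of (1) and (2). Since $\bar p_a(s_a-\ln\bar p_a)_+\le e^{s_a}$,
$$
\sum_a\bar p_a\,|s_a-\ln\bar p_a|\le\mathrm{Reg}(P)+2. \tag{12}
$$

**Step 1: A bounded and symmetric score.** Let $\varepsilon=\gamma N/\ln K$, which tends to zero. Put $p_i^\varepsilon=(1-\varepsilon)p_i+\varepsilon\mathbf 1/K$, and let $\bar s$ denote the average of the coordinates of $s$. Replace the score by
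$$
P\longmapsto(1-\varepsilon)\,s(P^\varepsilon)+\varepsilon\,\bar s(P^\varepsilon)\,\mathbf 1 .
$$
Its inner product with $p_i$ is $\langle p_i^\varepsilon,s(P^\varepsilon)\rangle$, so it is truthful. It satisfies (1) by convexity. The entropy of $\bar p^\varepsilon$ exceeds that of $\bar p$ by at most $\varepsilon\ln K+o(1)$. Hence the new worst-case regret satisfies
$$
\mathcal R'\le\mathcal R+\gamma N+o(1)=O(N). \tag{13}
$$
Every coordinate of $\bar p^\varepsilon$ is at least $\varepsilon/K$. By (12), the average coordinate of the new score is at least $-F$, where
$$
F=\ln(K/\varepsilon)+(\mathcal R+2)/\varepsilon=O(T).
$$

Next, average the score over all permutations of the labelers and of the answers. This preserves all the properties above. From now on, $s$ denotes the resulting symmetric score. It satisfies
$$
s\le0,\qquad\sum_a|s_a|\le KF. \tag{14}
$$
Extend $s$ to nonnegative rows by normalizing each row, and treat a zero row as uniform. The extension is a truthful map.

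**Step 2: Random opinions on many scales.** Set aside $d=\lfloor\gamma N\rfloor$ labelers, called *anchors*. Each anchor always reports a point mass on her own reserved answer. Let $n=N-d\ge2$, and let $K'=K-d\ge K/2$ be the number of unreserved answers.

Independently for each unreserved answer $a$, draw a class $c_a$ and a weight $w_a$ as follows. For each $j\in[n]$, the event $\{c_a=j,\ \ln w_a\in dt\}$ has probability
$$
\frac1{K'}\,\kappa_T(t)\,e^{-t}\,dt .
$$
With the remaining probability, $a$ has no class and $w_a=0$. This remaining probability is at least $1-2Ne^{-T}\ge1/2$.

The weight $W_j=\sum_{c_a=j}w_a$ of a class has mean one, and its summands lie in $[0,e^{-T}]$. Let $\mathcal E$ be the event that $|W_j-1|\le e^{-T/4}$ for all $j$. By the Chernoff bound,
$$
\Pr(\mathcal E^c)\le2N\exp(-e^{T/2}/3). \tag{15}
$$

A *class profile* is a nonnegative $n\times n$ matrix $Q$. It defines a profile $Y(Q)$ in which the non-anchor labeler $i$ puts mass $w_aQ_{i,c_a}$ on each answer $a$ that has a class, and zero elsewhere. Define
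$$
S_j(Q)=\mathbb E\sum_{c_a=j}w_a\bigl[s_a(Y(Q))-\ln w_a\bigr].
$$
By Lemma 1(a), $S$ is a truthful map.

Suppose that the rows of $Q$ sum to one, and that $\beta_j=\frac1N\sum_iQ_{ij}>0$. On $\mathcal E$, the average normalized opinion at an answer $a$ of class $j$ is within a factor of two of $w_a\beta_j$. So (12) gives
$$
\sum_{c_a=j}w_a\,|s_a-\ln w_a|\le\frac{2(\mathcal R'+2)}{\beta_j}+2\ln\frac2{\beta_j}=O(N/\beta_j)\qquad\text{on }\mathcal E. \tag{16}
$$
By (14), the left side is always at most $K(F+3T)$. By (15), its contribution to expectations from $\mathcal E^c$ is therefore $o(1)$.

**Step 3: A path of profiles.** For $1\le k\le n$, let $Q^{(k)}$ have row $e_i$ for $i\le k$ and row $e_1$ for $i>k$. For $k\ge2$, define the *drop*
$$
D_k=S_1(Q^{(k-1)})-S_1(Q^{(k)}).
$$
Truthfulness for labeler $k$ gives $D_k\ge0$.

Since $w(s-\ln w)\le e^s-w$, we have $S_1(Q^{(1)})\le1-\mathbb EW_1=0$.

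In $Y(Q^{(n)})$ all supports are disjoint. The anchors' scores are nonpositive, so on $\mathcal E$ formula (2) gives
$$
\mathcal R'\ge-\ln N+\frac1N\sum_{j=1}^n\Bigl(\frac1{W_j}\sum_{c_a=j}w_a(\ln w_a-s_a)-\ln W_j\Bigr).
$$
By (16), replacing each $W_j$ by one changes the right side by $O(N^2e^{-T/4})=o(1)$. By symmetry, all the numbers $S_j(Q^{(n)})$ are equal. Taking expectations, we obtain
$$
\mathcal R'\ge-\ln N+\frac nN\sum_{k=2}^nD_k-o(1). \tag{17}
$$

Call an index $k$ *good* if $n-k+2\ge\gamma N$. The left side is the number of labelers with row $e_1$ in $Q^{(k-1)}$. At least $N-1-2\gamma N$ indices are good. It remains to prove
$$
\liminf\ \min_{k\text{ good}}D_k\ge1. \tag{18}
$$
Since $n/N\ge1-\gamma$, the bounds (13), (17) and (18) together imply (11).

**Step 4: Isolating one answer.** For each member of the sequence, choose a good $k$ that minimizes $D_k$. Pass to a subsequence that realizes the lower limit in (18).

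Let player $L$ be labeler $1$ and player $R$ be labeler $k$. Merge labelers $k+1,\dots,n$ into player $M$. If there are none, $M$ has no effect. Fix the anchors, and fix labelers $2,\dots,k-1$ at their own classes. The three players use only classes $1$ and $k$, with rows $p_i\in\mathbb R_+^2$ forming a matrix $P$.

For an unreserved answer $a$, let $Y^a(v;P)$ be the resulting profile with column $a$ overwritten. The new column has entry $v_i$ for the members of player $i$ and zero for everyone else. Define
$$
\sigma(v;P)=\frac1{K'}\sum_a\mathbb E\Bigl(s_a,\ \sum_{b\ne a,\ c_b=1}w_bs_b,\ \sum_{b\ne a,\ c_b=k}w_bs_b\Bigr),
$$
where the scores in the $a$th term are evaluated at $Y^a(v;P)$. By Lemma 1(a), $\sigma$ is a truthful map.

The profile $Y^a(v;P)$ does not depend on $(c_a,w_a)$. Conditioning on that pair in the definition of $S$ shows that, at $P=P_\theta$,
$$
S_1=Z(\mathbf 1-\theta;P_\theta),\qquad S_k=Z(\theta;P_\theta), \tag{19}
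$$
with $Z$ as in (5). We now check the hypotheses of Proposition 1.

*(H1).* The score $s$ is invariant under scaling rows and permuting labelers, and the classes are exchangeable.

*(H2).* By monotonicity, $\sigma_0(v;P)\ge\sigma_0(0;P)$. Conditioning on $w_a=0$, an event of probability at least $1/2$, makes column $a$ zero. Hence (14) gives
$$
0\ge\sigma_0(v;P)\ge-2KF/K'\ge-4F=-O(T).
$$

*(H3).* By the same conditioning as in (19) and Jensen's inequality, the integral in (H3) is at most $\mathbb E\sum_{c_a=1}w_a|s_a-\ln w_a|$. Since $k$ is good, $\beta_1\ge\gamma\min_i(1-\theta_i)$. For fixed $\theta$, the bound (16) makes this expectation $O(N)=o(T)$.

*(H4).* In this case labeler $k$ reports a point mass on $a$. Exchanging her with an anchor, and exchanging $a$ with that anchor's answer, leaves the normalized profile unchanged. So these $d+1\ge\gamma N$ answers have the same score and the same average probability, which is at least $1/N$. By (12),
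$$
s_a\ge-\ln N-\frac{N(\mathcal R'+2)}{d+1}=-O(N)=-o(T).
$$

**Step 5: Each good drop is asymptotically at least one.** By (19), the function $\delta$ of (5) equals $S_k-S_1$. Apply Lemma 1(c) to the truthful map $(S_1,S_k)$ of the three players, and put $\delta_0(u)=\delta(0,0,u)$. The parameters $(0,0,0)$ and $(0,0,1)$ give the profiles $Q^{(k-1)}$ and $Q^{(k)}$. Thus
$$
D_k\ge\int_{(0,1)}u\,d\delta_0(u).
$$
The last assertion of Lemma 1(c) shows that, on $\{\theta_L<\theta_M<\theta_R\}$, the distribution $\partial\delta/\partial\theta_R$ is the measure $d\theta_L\,d\theta_M\,d\delta_0(\theta_R)$.

Let $\zeta\in C_c^\infty(0,1)$ satisfy $0\le\zeta\le1$ and $\zeta(u)=\zeta(1-u)$. Test Proposition 1 against $\zeta(\theta_R)$ times a smooth probability density compactly supported in $\{0<\theta_L<\theta_M<\min\operatorname{supp}\zeta\}$. Along the subsequence given by the proposition,
$$
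D_k\ge\int u\,\zeta(u)\,d\delta_0(u)\longrightarrow\int\zeta(u)\,\frac{h(u)+h(1-u)}2\,du\ge\int\zeta(u)\,du .
$$
The last integral can be arbitrarily close to one. This proves (18), and hence (11) and the lower bound. The limit as $K\to\infty$ follows from the lower bound and Theorem 1. ∎

### C.4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* The upper bounds follow from Theorem 1 and from the constant rule $q=\mathbf 1/K$.

For the lower bound, take a truthful rule with worst-case regret $\mathcal R$. Let $C=C_{1/2}$ be the constant of Theorem 2, and put $n=\min\{N,\lfloor\ln K/C\rfloor\}$.

If $n\ge2$, divide the labelers into $n$ groups, each of size at least $N/(2n)$. Let the members of each group report the same opinion. The argument of Lemma 1(a) shows that this defines a truthful rule for $n$ labelers.

On such profiles the optimal average loss is at most $\ln n$, as the equal mixture of the $n$ opinions shows. Losses are nonnegative, so the new rule has average loss, and hence regret, at most $2(\mathcal R+\ln n)$. Theorem 2 gives
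$$
2(\mathcal R+\ln n)\ge\tfrac12(n-1-\ln n).
$$
This proves the claim when $\min\{N,\ln K\}$ exceeds an absolute constant.

It remains to bound $\mathcal R$ below by an absolute positive constant. Use two groups, the smaller having a share $w\in[1/3,1/2]$, and use only the first two answers. The larger group reports $(1,0)$. The smaller group has opinion $(1/2,1/2)$ and may instead report $(0,1)$. The two linear pools are $(1-w/2,\,w/2)$ and $(1-w,\,w)$, whose entries are all at least $1/6$.

Apply Pinsker's inequality to $\bar p$ and $e^s$, with abstention as an extra answer. As $\mathcal R\to0$, the scores of the two answers converge to the logarithms of these pools, uniformly in $N$ and $K$. The smaller group's gain from misreporting is then
$$
\frac12\ln\frac{w(1-w)}{(w/2)(1-w/2)}-o(1)\ge\frac12\ln\frac43-o(1).
$$
This contradicts truthfulness when $\mathcal R$ is below an absolute constant. ∎

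*Proof of Corollary 1.* The logarithm of agent $i$'s utility is $\langle p_i,\ln q\rangle$. A deterministic mechanism is therefore strategyproof exactly when it is truthful in the sense of Definition 1. Its Nash welfare divided by the optimum is $e^{-\mathrm{Reg}(P)}$. By Theorems 1 and 2, the best guarantee that holds for all $K$ is $e^{-(N-1-\ln N)}=Ne^{1-N}$, and the rule (3) attains it. ∎
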